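\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\renewcommand{\P}{\mathbb P}
\renewcommand{\H}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\MW}{\overline{\mathcal W}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gw}{wd}
\DeclareMathOperator*{\einf}{ess\,inf}
\DeclareMathOperator*{\esup}{ess\,sup}

\begin{document}
\title[Gaussian approximation of max-sliced Wasserstein distances]{Dimension-free Gaussian approximation of the empirical max-sliced Wasserstein distance on Hilbert spaces}
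\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The max-sliced Wasserstein distance $\MW_p$ compares two measures through their one-dimensional marginals, and can therefore be estimated from samples even in infinite dimensions. Existing results on Hilbert spaces bound the empirical error $\MW_p(\mu_n,\mu)$ up to constants or logarithms. In this note we determine its distribution for every $p>1$. We show that $\sqrt n\,\MW_p(\mu_n,\mu)^p$ is close, in law and in expectation, to an explicit functional of a Gaussian process. The error is polynomially small in $n$, uniformly over all separable Hilbert spaces and all measures with a bounded moment of order $s>2p$. No eigenvalue decay or regularity is assumed. We deduce the exact constant in front of the rate $n^{-1/2}$, which is governed by the gaps in the supports of the marginals, and two-sided concentration bounds with a threshold computed from the data.
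\end{abstract}
\maketitle

\section{Introduction}

Optimal transport provides a standard way to measure how far a sample is from the law that generated it. For probability measures $\mu,\nu$ on a separable Hilbert space $\H$, the Wasserstein distance is given by
\[
\W_p(\mu,\nu)^p=\inf\big\{\E\|X-Y\|_\H^p:\ X\sim\mu,\ Y\sim\nu\big\}.
\]
The empirical measure $\mu_n$ of i.i.d.\ samples $X_1,\dots,X_n$ from $\mu$ converges very slowly in $\W_p$ when the dimension is large \cite{FG}. This is a serious obstacle for kernel methods, which place the data in a reproducing kernel Hilbert space (RKHS). One remedy is the \emph{max-sliced Wasserstein distance} \cite{Desh}
\[
\MW_p(\mu,\nu)=\sup_{\|\theta\|_\H\le1}\W_p(\mu_\theta,\nu_\theta),
\]
where $\mu_\theta$ is the law of $\ip{X}{\theta}$ for $X\sim\mu$.

Suppose that $M_s(\mu)=\int\|x\|_\H^s\,\mu(dx)<\infty$ for some $s>2p$. Han, Rush and Wiesel \cite{HRW} proved that in dimension $d$
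\begin{equation}\label{eq:HRW}
\E[\MW_p(\mu_n,\mu)^p]\le C\log(2n+1)^{\frac ps+\frac12}\sqrt{d/n},
\end{equation}
with $C$ depending on $p,s,M_s(\mu)$. They extended \eqref{eq:HRW} to an RKHS under a stronger weighted moment condition. The extension loses further logarithms if the kernel eigenvalues decay exponentially, and a power of $n$ if they decay polynomially. Boedihardjo \cite{Boe} obtained the dimension-free rate $n^{-1/2}$ for $p=1$, and for all $p$ if the support is bounded. This order is optimal in the worst case. However, a worst-case bound does not say how large the error is for a given $\mu$, or even whether $n^{-1/2}$ is its true order. This leads to the following question.

\begin{tcolorbox}
Can the expectation and the distribution of $\MW_p(\mu_n,\mu)^p$ be identified for each $\mu$, up to an error which is $o(n^{-1/2})$ uniformly in $\mu$ and $\H$?
\end{tcolorbox}

We show that they can for every $p>1$. In Section \ref{sec:model} we extend the one-dimensional transport cost to functions that need not be monotone. Inserting a Gaussian process in place of the empirical process then defines a random variable $Z_n$. Our main result implies
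\begin{equation}\label{eq:intro}
\left|\E[\MW_p(\mu_n,\mu)^p]-\frac{\E[Z_n]}{\sqrt n}\right|\le C\,\frac{M_s(\mu)^{p/s}}{\sqrt n}\left(\frac{\log(2n+1)^4}{n}\right)^{\frac{r}{6r+8}\left(1-\frac{2p}s\right)},
\end{equation}
where $r=\min\{p-1,1\}$, $\E[Z_n]\le CM_s(\mu)^{p/s}$, and $C$ depends only on $p$ and $s$. Thus the dimension, the logarithms and the spectral assumptions of \cite{HRW} disappear from the leading term, and the upper bound becomes a two-sided estimate with leading constant one. The same accuracy holds for the whole distribution (Theorem \ref{thm:main}).

The variables $Z_n$ decrease to an explicit limit $Z_\infty$, so that
\[
\sqrt n\,\E[\MW_p(\mu_n,\mu)^p]\longrightarrow\E[Z_\infty].
\]
This limit is positive exactly when some marginal of $\mu$ has disconnected support (Theorem \ref{thm:limit}). Although $Z_n$ depends on the unknown $\mu$, its law can be estimated by half-sampling with the same accuracy (Theorem \ref{thm:boot}).

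The main difficulty is that, in infinite dimensions, the empirical process need not converge uniformly over halfspaces. For $p>1$, however, transport over short distances is negligible, and transport over long distances has to cross an almost empty slab. We show that halfspaces whose boundary lies in such a slab can be replaced by a finite family whose size does not depend on $\H$. This works for the empirical and the Gaussian process alike, and reduces the problem to a maximum of finitely many sums.

\subsection{Related Work}

\textbf{Rates for max-sliced distances.} Bounds in Euclidean space under tail or shape conditions are given in \cite{NR,Nie,BM}, and bounded kernels are treated in \cite{WBX}. The closest dimension-free result is \cite{Boe}. Its method, applied on dyadic shells, gives the order $n^{-1/2}$ for unbounded measures as well. We record this in Proposition \ref{prop:order}; our contribution is the approximation beyond that order.

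\textbf{Limit laws.} For a fixed measure on $\R^d$, limit theorems for max-sliced distances appear in \cite{GKRS,XH,HMWM}. In particular, \cite{HMWM} describes limits for compactly supported measures through Kantorovich potentials. Related projection distances on finite spaces are studied in \cite{OI}, and a high-dimensional bootstrap test for $p=1$ in \cite{HL}. The role of disconnected supports on the line is known from \cite{BL,HKSM}. For $p>1$ we know of no earlier limit law on a general Hilbert space, and of no finite-sample approximation that is uniform in the measure and the dimension.

\textbf{Tools.} The double integral formula for $\W_p^p$ is taken from Bobkov and Ledoux \cite{BL}. Our comparison of maxima follows Chernozhukov, Chetverikov and Kato \cite{CCK}. The double sample argument with a margin comes from learning theory \cite{SBWA}, and half-sampling from pairs goes back to McCarthy \cite{McC}.

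\subsection{Notation}
Throughout, $p>1$ and $r=\min\{p-1,1\}$. The distribution functions of $\mu_\theta$ and $(\mu_n)_\theta$ are $F_\theta$ and $F_{\theta,n}$. We put
\[
T_n=\sqrt n\,\MW_p(\mu_n,\mu)^p,\qquad \Lambda(R)=\int_R^\infty t^{p-1}\sqrt{\mu(\|x\|_\H>t)}\,dt.
\]
The constants $c,C>0$ depend only on $p$, and $C_s$ depends only on $p$ and $s$. Their values may differ between occurrences.

\subsection{Organization of the paper}
Section \ref{sec:model} defines $Z_n$, and Section \ref{sec:main} states the results. Section \ref{sec:ex} discusses kernel embeddings and sharpness. The proofs are in Section \ref{sec:proofs}.

\section{A Gaussian transport cost on Hilbert spaces}\label{sec:model}

Let $\H$ be any real separable Hilbert space. Its closed unit ball $B$ is compact and metrizable in the weak topology. Let $E$ be the separable Banach space of continuous maps $\theta\mapsto\xi_\theta$ from $B$, with this topology, to $L^1(\R,(1+|t|^{p-1})dt)$. We write
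\[
\|\xi\|=\sup_{\theta\in B}\int(1+|t|^{p-1})|\xi_\theta(t)|\,dt,\qquad [\xi]=\sup_{\theta\in B}\int|t|^{p-1}|\xi_\theta(t)|\,dt.
\]
Let $(e_j)$ be an orthonormal basis of the mean-zero functions in $L^2(\mu)$, and let $(\gamma_j)$ be independent standard normal variables. The $\mu$-Brownian bridge is $\G(h)=\sum_j\gamma_j\int he_j\,d\mu$ for $h\in L^2(\mu)$. If $\Lambda(0)<\infty$, then the series
\begin{equation}\label{eq:series}
\G_\theta(t)=\sum_j\gamma_j\int\one_{\{\ip x\theta\le t\}}e_j(x)\,\mu(dx)
\end{equation}
converges in $L^1(\P;E)$; see Lemma \ref{lem:size}. It has the covariance of $\sqrt n(F_{\theta,n}(t)-F_\theta(t))$.

For locally integrable $H,H':\R\to\R$ and $a<b$ define
\[
J(H,H';a,b)=\max\Big\{0,\ \einf_{(a,b)}H-\esup_{(a,b)}H',\ \einf_{(a,b)}H'-\esup_{(a,b)}H\Big\}.
\]
With $\kappa(\ell)=p(p-1)\ell^{p-2}$, set
\[
\mathcal C(H,H')=\iint_{a<b}\kappa(b-a)\,J(H,H';a,b)\,da\,db.
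\]
For distribution functions, $\mathcal C$ equals $\W_p^p$; see Lemma \ref{lem:cost}. The Gaussian counterpart of $T_n$ is therefore
\begin{equation}\label{eq:Zn}
Z_n=\sup_{\theta\in B}\mathcal C\big(\sqrt nF_\theta+\G_\theta,\ \sqrt nF_\theta\big).
\end{equation}

A \emph{gap} of $\mu_\theta$ is a bounded component of $\R\setminus\operatorname{supp}\mu_\theta$. For every $\theta$, each term of \eqref{eq:series} is constant on each gap and vanishes on the unbounded components. These conditions define a closed subspace of $E$, so almost surely $\G$ satisfies them for all $\theta$ at once. We write $\G_\theta(I)$ for the value on the gap $I$, and $|I|$ for the length of $I$. Put
\[
Z_\infty=\sup_{\theta\in B}\ \sum_{I\text{ gap of }\mu_\theta}|I|^p\,|\G_\theta(I)|.
\]

\section{Main results}\label{sec:main}

Our only hypothesis concerns the tail of the norm.

\begin{assumption}\label{ass}
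We have $\Lambda(0)<\infty$.
\end{assumption}

The approximation error is expressed through
\[
\mathcal E_n(\mu)=\inf_{R>0}\big\{R^p\varepsilon_n+\Lambda(R)\big\},\qquad \varepsilon_n=\left(\frac{\log(2n+1)^4}{n}\right)^{\frac r{6r+8}}.
\]
Under Assumption \ref{ass}, $\mathcal E_n(\mu)\to0$. If $\mu$ is supported in $RB$, then $\mathcal E_n(\mu)\le R^p\varepsilon_n$. If $M_s(\mu)<\infty$ for some $s>2p$, as in all the Wasserstein bounds of \cite{HRW}, Markov's inequality gives $\Lambda(R)\le C_s\sqrt{M_s(\mu)}R^{p-s/2}$. Hence
\begin{equation}\label{eq:moments}
\Lambda(0)\le C_sM_s(\mu)^{p/s},\qquad \mathcal E_n(\mu)\le C_sM_s(\mu)^{p/s}\varepsilon_n^{1-2p/s}.
\end{equation}

\subsection{Finite samples}

\begin{theorem}[Distribution and expectation of $\MW_p$]\label{thm:main}
Under Assumption \ref{ass}, for every $n\ge1$,
\[
\W_1\big(\Law(T_n),\Law(Z_n)\big)\le C\,\mathcal E_n(\mu).
\]
In particular,
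\[
\left|\E[\MW_p(\mu_n,\mu)^p]-\frac{\E[Z_n]}{\sqrt n}\right|\le C\,\frac{\mathcal E_n(\mu)}{\sqrt n}.
\]
The constant $C$ depends only on $p$.
\end{theorem}

With \eqref{eq:moments} this gives \eqref{eq:intro}. The next, more elementary, result controls the size of the leading term and the far tail.

\begin{proposition}[Order of $\MW_p$]\label{prop:order}
Under Assumption \ref{ass}, $\E[T_n]+\E[Z_n]\le C\Lambda(0)$. If $M_s(\mu)<\infty$ for some $s>2p$, then for all $\epsilon>0$,
\[
\P\left(\MW_p(\mu_n,\mu)^p\ge\frac{C\Lambda(0)}{\sqrt n}+\epsilon\right)\le\exp\left(-\frac{cn\epsilon^2}{M_{2p}(\mu)}\right)+\frac{C_s\,nM_s(\mu)}{(n\epsilon)^{s/p}}.
\]
\end{proposition}

\subsection{The exact constant}

\begin{theorem}[Limit of $\MW_p$]\label{thm:limit}
Under Assumption \ref{ass}, $Z_n\downarrow Z_\infty$ almost surely, $T_n\to Z_\infty$ in distribution, and
\[
\lim_{n\to\infty}\sqrt n\,\E[\MW_p(\mu_n,\mu)^p]=\E[Z_\infty].
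\]
The limit is zero if and only if every $\mu_\theta$ has connected support.
\end{theorem}

\subsection{Data-driven concentration}

Let $n$ be even. For $i\le n/2$ choose $X_i^*$ from $X_{2i-1},X_{2i}$ by independent fair coins. Let $\mu_n^*$ be the empirical measure of $X_1^*,\dots,X_{n/2}^*$, and put $T_n^*=\sqrt n\,\MW_p(\mu_n^*,\mu_n)^p$. Given $X_1,\dots,X_n$, let $\Law^*(T_n^*)$ be the conditional law of $T_n^*$ and $q_\alpha^*$ its $(1-\alpha)$-quantile. Both depend only on the data.

\begin{theorem}[Concentration of $\MW_p$]\label{thm:boot}
Under Assumption \ref{ass}, for every even $n$,
\begin{equation}\label{eq:boot}
\E\big[\W_1\big(\Law^*(T_n^*),\Law(T_n)\big)\big]\le C\,\mathcal E_n(\mu).
\end{equation}
Moreover, for all $\alpha\in(0,1)$ and $u>0$,
\[
\P(T_n>q_\alpha^*+u)\le\alpha+C\sqrt{\frac{\mathcal E_n(\mu)}u},\qquad
\P(T_n\ge q_\alpha^*-u)\ge\alpha-C\sqrt{\frac{\mathcal E_n(\mu)}u}.
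\]
The constant $C$ depends only on $p$.
\end{theorem}

The first tail bound gives a confidence ball for $\mu$ in $\MW_p$. The second shows that its threshold is sharp up to the slack $u$.

\section{Examples}\label{sec:ex}

\subsection{Reproducing kernel Hilbert spaces}
Let $\H$ be the RKHS of a continuous kernel on a separable metric space, with feature map $\phi$. Let the data have law $\tilde\mu$ with support $\mathsf S$, and suppose that $\mu=\phi_\#\tilde\mu$ satisfies Assumption \ref{ass}. This is automatic for bounded kernels. The support of $\mu_\theta$ is the closure of $\theta(\mathsf S)$.

\begin{itemize}
\item If $\mathsf S$ is connected, there are no gaps, and $\E[\MW_p(\mu_n,\mu)]=o(n^{-1/(2p)})$. This covers the Gaussian, Pareto and Gaussian kernel examples simulated in \cite{HRW}. In each of them $\E[\MW_2(\mu_n,\mu)]=o(n^{-1/4})$.
\item Suppose that $\mathsf S$ has two components $\mathsf S_1,\mathsf S_2$, of masses $m$ and $1-m$. Each $\mu_\theta$ has at most one gap, and that gap separates the components. The supremum of the gap lengths is the distance $\mathsf d$ between the convex hulls of $\phi(\mathsf S_1)$ and $\phi(\mathsf S_2)$. Hence $Z_\infty=\mathsf d^p\sqrt{m(1-m)}\,|\gamma|$ with $\gamma$ standard normal, and
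\[
\sqrt n\,\E[\MW_p(\mu_n,\mu)^p]\to\mathsf d^p\sqrt{2m(1-m)/\pi}.
\]
The kernel enters only through $\mathsf d$, the margin width of the support vector machine.
\end{itemize}

\subsection{Sharpness}
All three examples are on $\H=\R$.
\begin{itemize}
\item \emph{No weaker bound on the tail of the norm suffices.} Suppose $\Lambda(0)=\infty$, and round $\|X\|_\H$ down to the set $\{0,1,2,4,\dots\}$. Let $F$ be the resulting distribution function and $F_n$ its empirical version. By Lemma \ref{lem:cost}(1), the transport cost is at least $\sum_{j\ge0}2^{jp}|F_n-F|(2^j)$. Since $\sum_j2^{jp}\sqrt{F(2^j)(1-F(2^j))}=\infty$, the central limit theorem and Fatou's lemma give $\E[T_n]\to\infty$ for the rounded law.
\item \emph{The exponent in \eqref{eq:intro} must vanish as $s\downarrow2p$.} Let $\mu=(1-\frac1n)\delta_0+\frac1n\delta_{n^{1/s}}$, so that $M_s(\mu)=1$. Then $T_n=n^{p/s-1/2}|\mathrm{Bin}(n,\frac1n)-1|$ and $Z_n=n^{p/s-1/2}\sqrt{1-1/n}\,|\gamma|$. Their means differ by $(\sqrt{2/\pi}-2/e+o(1))\,n^{-\frac12(1-2p/s)}$.
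\item \emph{$Z_n$ cannot be replaced by $Z_\infty$ in Theorem \ref{thm:main}.} Mix $\frac12(\delta_0+\delta_1)$ with the uniform law on $[0,1]$, giving the latter weight $n^{-2}$. Then $Z_\infty=0$, while $\E[T_n]\to1/\sqrt{2\pi}$ along this sequence of measures.
\end{itemize}

\section{Proofs}\label{sec:proofs}

Assumption \ref{ass} is in force throughout.

\subsection{Auxiliary results from empirical process theory}

Fix $n$. A \emph{noise} $\xi$ is either $\G$ or $\sqrt n(\mu_m-\mu)$, where $\mu_m$ is the empirical measure of $m\in[n/2,n]$ i.i.d.\ samples from $\mu$.

Let $\mathcal A_1,\dots,\mathcal A_N$ be countable classes of functions with $|h|\le1$ and $\int h^2d\mu\le\rho$. Talagrand's inequality \cite[Theorem 12.5]{BLM} and a union bound give
\begin{equation}\label{eq:max}
\E\max_{i\le N}\sup_{h\in\mathcal A_i}|\xi(h)|\le C\Big(\max_{i\le N}\E\sup_{h\in\mathcal A_i}|\xi(h)|+\sqrt{\rho\log(2N)}+\frac{\log(2N)}{\sqrt n}\Big)
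\end{equation}
for an empirical noise. By Gaussian concentration \cite[Theorem 5.8]{BLM}, \eqref{eq:max} holds for $\xi=\G$ without the last term.

\begin{lemma}\label{lem:net}
Let $\nu$ be a probability measure on $\H$, $\delta\in(0,1]$ and $\rho\in(0,\frac12]$. There is a partition of $B$ into at most $\exp(C\delta^{-2}\log(1/\rho))$ cells such that
\[
\nu\big(x\in B:\ |\ip x{\theta-\theta'}|>\delta\big)\le\rho
\]
whenever $\theta,\theta'$ lie in the same cell. We call it a $(\delta,\rho)$-partition for $\nu$.
\end{lemma}

\begin{proof}
Let $q=2\vee\log(1/\rho)$ and $|v|_q=(\int_B|\ip xv|^q\,\nu(dx))^{1/q}$. A standard Gaussian vector $g$ of a finite-dimensional subspace satisfies $\E|g|_q\le\sqrt q$. By the dual Sudakov inequality \cite[Section 3.3]{LT}, the unit ball of that subspace is covered by $\exp(Cq/\epsilon^2)$ balls of $|\cdot|_q$-radius $\epsilon$. Every finite subset of $B$ lies in such a subspace. Hence a maximal $\delta/(2e)$-separated subset of $B$ has at most $\exp(Cq/\delta^2)$ points. It yields cells of diameter at most $\delta/e$, and Markov's inequality gives the bound $e^{-q}\le\rho$.
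\end{proof}

The next lemma is a variant of the interpolation argument in \cite{CCK}.

\begin{lemma}\label{lem:clt}
Let $Y$ be a sum of at most $n$ independent centred vectors $Y_i\in\R^N$ with $\|Y_i\|_\infty\le b/\sqrt n$. Let $Y'$ be a centred Gaussian vector, and let $\Gamma$ be the largest absolute entry of $\Cov Y-\Cov Y'$. For real numbers $c_v$ put $\psi(y)=\max_{v\le N}(y_v-c_v)$. Then for all $\beta>0$,
\[
\W_1\big(\Law\psi(Y),\Law\psi(Y')\big)\le C\Big(\frac{\log(2N)}\beta+\beta\Gamma+\frac{\beta^2b^3}{\sqrt n}\Big).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be $1$-Lipschitz and let $\varphi_\beta$ be its mollification at scale $1/\beta$. Put $U(y)=\varphi_\beta(\beta^{-1}\log\sum_ve^{\beta(y_v-c_v)})$. Then $|U-\varphi\circ\psi|\le C\log(2N)/\beta$. By differentiation, the absolute values of all partial derivatives of $U$ of order $k\in\{1,2,3\}$ sum to at most $C\beta^{k-1}$.

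Take $Y'$ independent of the $Y_i$, and let $V_u=\sqrt u\,Y+\sqrt{1-u}\,Y'$. Gaussian integration by parts gives
\[
2\frac d{du}\E U(V_u)=\sum_iu^{-1/2}\E\ip{\nabla U(V_u)}{Y_i}-\E\ip{\nabla^2U(V_u)}{\Cov Y'}.
\]
Expand the $i$th summand around $V_u-\sqrt u\,Y_i$, which is independent of $Y_i$. It equals $\E\ip{\nabla^2U(V_u-\sqrt u\,Y_i)}{\Cov Y_i}$ up to an error $C\beta^2b^3n^{-3/2}$. Moving the argument of the Hessian back to $V_u$ costs the same amount. The derivative is therefore at most $C(\beta\Gamma+\beta^2b^3/\sqrt n)$ in absolute value. Integrate over $u\in(0,1)$ and use Kantorovich duality.
\end{proof}

For $x\in\H$ define $\chi_x\in E$ by $\chi_x(\theta,t)=\one_{\{\ip x\theta\le t\}}-\one_{\{0\le t\}}$. The map $x\mapsto\chi_x$ is continuous, $[\chi_x]=\|x\|_\H^p/p$, and $\|\chi_x\|=\|x\|_\H+[\chi_x]$. Since $t^p\sqrt{\mu(\|x\|_\H>t)}\le p\Lambda(0)$, we have $M_{2p}(\mu)\le2p^2\Lambda(0)^2$, so $\chi$ is square integrable. We identify a noise $\xi$ with $\xi(\chi)\in E$; for $\G$ this is the series \eqref{eq:series}. We split
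\[
\xi=\xi^\inn+\xi^\out,\qquad \xi^\inn=\xi(\chi\one_B),\qquad\xi^\out=\xi(\chi\one_{B^c}).
\]
Note that $\xi^\inn_\theta(t)=0$ for $|t|>1$.

\begin{lemma}\label{lem:size}
The series defining $\G$, $\G^\inn$ and $\G^\out$ converge in $L^1(\P;E)$. Every noise satisfies
\[
\E\big([\xi]\big)\le C\Lambda(0),\qquad\E\|\xi^\inn\|\le C,\qquad\E\|\xi^\out\|\le C\Lambda(1/2).
\]
\end{lemma}

\begin{proof}
For a measure $\nu$ with isonormal process $\mathbb W$, let $\gw_\nu(\mathcal A)=\E\sup_{h\in\mathcal A}\mathbb W(h)$ be the Gaussian width. It is subadditive under sums of classes. By the Sudakov--Fernique inequality, contractions do not increase it. Write $f_\theta(x)=f(\ip x\theta)$.

\emph{Step 1: the unit ball.} Following \cite{Boe}, we separate the function from the direction. Let $\nu$ be a probability measure on $B$ and let $\Theta\subseteq B$. Let $\mathcal L$ be a set of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$, with uniform diameter at most $\epsilon\le2$. We claim that
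\begin{equation}\label{eq:width}
\gw_\nu\{f_\theta:f\in\mathcal L,\theta\in\Theta\}\le C\sqrt\epsilon+\sqrt2\,\gw_\nu\{\ip\cdot\theta:\theta\in\Theta\}.
\end{equation}
For $j\ge1$, partition $\mathcal L$ into at most $\exp(C2^j/\epsilon)$ cells of diameter at most $2^{-j}\epsilon$. Attach independent standard normal variables to all cells. Let $\gamma_j(f)$ be the variable of the level-$j$ cell of $f$, and put $Y_f=\sum_{j\ge1}2^{1-j}\epsilon\gamma_j(f)$. Then $\E\sup_fY_f\le C\sqrt\epsilon$. If $2^{-j}\epsilon<\|f-g\|_\infty\le2^{1-j}\epsilon$, the level-$j$ cells of $f$ and $g$ differ. Thus $\E(Y_f-Y_g)^2\ge\|f-g\|_\infty^2$. Since
\[
\|f_\theta-g_{\theta'}\|_{L^2(\nu)}^2\le2\|f-g\|_\infty^2+2\|\ip\cdot{\theta-\theta'}\|_{L^2(\nu)}^2,
\]
comparison with the independent sum $\sqrt2(Y_f+\mathbb W(\ip\cdot\theta))$ proves \eqref{eq:width}.

For $\Theta=B$ the last width in \eqref{eq:width} is at most $1$. Hence the class of all such $f_\theta$ has width at most $C$. This class is also a finite union of classes of arbitrarily small width. Indeed, choose a finite-rank orthogonal projection $P$ with $\int\|x-Px\|_\H^2\,d\nu\le\epsilon^2$. Cover $B$ by finitely many sets $\Theta$ with $\operatorname{diam}P\Theta\le\epsilon$. For each of them the last width in \eqref{eq:width} is at most $2\epsilon$. Finally, cover the Lipschitz functions by finitely many sets of diameter $\epsilon$.

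\emph{Step 2: dyadic shells.} For $q\in\{1,p\}$ let $\mathcal F_q$ consist of all $f_\theta$ with $\theta\in B$, $f$ locally Lipschitz, $f(0)=0$ and $|f'(t)|\le|t|^{q-1}$. Define $\mathcal F\subseteq\mathcal F_1+\mathcal F_p$ in the same way with the bound $1+|t|^{p-1}$. We have $-\int f'(t)\chi_x(\theta,t)\,dt=f_\theta(x)$. So for a finite signed measure $\sigma$ with finite $p$th moment, $\|\int\chi\,d\sigma\|$ and $[\int\chi\,d\sigma]$ are the suprema of $\int h\,d\sigma$ over $\mathcal F$ and $\mathcal F_p$, respectively.

Let $A_j=\{2^{j-1}<\|x\|_\H\le2^j\}$ for $j\in\mathbb Z$. Rescaling Step 1 gives $\gw_\nu(\mathcal F_q\one_{A_j})\le C2^{jq}\sqrt{\nu(A_j)}$ for every $\nu$. For $\G$ we use this with $\nu=\mu$. For an empirical noise we use Gaussian symmetrization, the bound with $\nu=\mu_m$, and Jensen's inequality. In both cases,
\[
\E\sup_{h\in\mathcal F_q}\xi(h\one_{A_j})\le C2^{jq}\sqrt{\mu(A_j)}.
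\]
Moreover $2^{jp}\sqrt{\mu(A_j)}\le C\int_{2^{j-2}}^{2^{j-1}}t^{p-1}\sqrt{\mu(\|x\|_\H>t)}\,dt$. Summing over all $j$, over $j\le0$, and over $j\ge1$ gives the three bounds. For $\G$ they hold for all partial sums, and pass to the limit by Step 3.

\emph{Step 3: convergence.} Fix $\epsilon>0$. Apply Step 2 outside a large ball and Step 1 inside it. This covers $\mathcal F$ by finitely many, say $N$, classes of $\mu$-width at most $\epsilon$. The $L^2$-diameter of a class is at most $\sqrt{2\pi}$ times its width, so $\mathcal F$ is totally bounded. Let $\Pi$ be the projection onto the span of $e_k,\dots,e_l$. By Gaussian concentration, the corresponding block of \eqref{eq:series} has expected norm
\[
\gw_\mu(\Pi\mathcal F)\le\epsilon+\sqrt{2\log N}\,\sup_{h\in\mathcal F}\|\Pi h\|_{L^2(\mu)}.
\]
The supremum tends to zero as $k\to\infty$, uniformly in $l$. Hence the series is Cauchy. The same argument applies to $\mathcal F\one_B$ and $\mathcal F\one_{B^c}$.
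\end{proof}

\subsection{Properties of the transport cost}

\begin{lemma}\label{lem:cost}
Write $J(a,b)=J(H,H';a,b)$ and $\Delta=H-H'$.
\begin{enumerate}
\item If $H,H'$ are the distribution functions of $\nu,\nu'$, then $\mathcal C(H,H')=\W_p(\nu,\nu')^p$.
\item $J(a,b)$ does not increase when $(a,b)$ is enlarged, and $J(a,b)\le\einf_{(a,b)}|\Delta|$.
\item For $\ell>0$ and $R\ge0$, with integration over $a<b$,
\begin{align*}
\iint_{b-a\le\ell}\kappa(b-a)J(a,b)\,da\,db&\le p\ell^{p-1}\int|\Delta|\,dt,\\
\iint_{|a|\vee|b|>R}\kappa(b-a)J(a,b)\,da\,db&\le p2^{p-1}\int_{|t|>R}|t|^{p-1}|\Delta|\,dt.
\end{align*}
\item The map $(\theta,\xi)\mapsto\mathcal C(\sqrt nF_\theta+\xi_\theta,\sqrt nF_\theta)$ is upper semicontinuous on $B\times E$. In particular, $Z_n$ is measurable.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $|x-y|^p=\iint\kappa(b-a)\one_{\{x\wedge y\le a<b<x\vee y\}}\,da\,db$. Under the quantile coupling, which is optimal, the indicator has mean $(H(a)-H'(b))_++(H'(a)-H(b))_+$. This equals $J(a,b)$ for almost every $(a,b)$.

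(2) This is immediate from the definition.

(3) By (2), $J(a,b)\le|\Delta(a)|\wedge|\Delta(b)|$ when $a$ and $b$ are Lebesgue points of $\Delta$. The first bound follows from $\int_0^\ell\kappa=p\ell^{p-1}$. For the second, use the endpoint $t=t(a,b)$ of larger modulus. The other endpoint ranges over $(-|t|,|t|)$, so it contributes $\int_0^{2|t|}\kappa=p(2|t|)^{p-1}$.

(4) Let $(\theta_k,\xi^k)\to(\theta,\xi)$. Then $F_{\theta_k}-F_\theta\to0$ and $\xi^k_{\theta_k}-\xi_\theta\to0$ in $L^1((1+|t|^{p-1})dt)$. An essential infimum is an infimum of averages over sets of positive measure. Hence each $J(a,b)$ is upper semicontinuous under this convergence. The integrands are dominated by $\kappa(b-a)|\xi^k_{\theta_k}(t(a,b))|$, and these majorants converge in $L^1(da\,db)$ by the computation in (3). Fatou's lemma gives the claim. Since $B$ is compact, the supremum over $\theta$ is upper semicontinuous in $\xi$.
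\end{proof}

For $\xi,\zeta\in E$ put
\[
\Phi(\xi,\zeta)=\sup_{\theta\in B}\mathcal C\big(\sqrt nF_\theta+\xi_\theta,\ \sqrt nF_\theta+\zeta_\theta\big).
\]
Both $\G_n=\sqrt n(\mu_n-\mu)$ and $\G_n^*=\sqrt n(\mu_n^*-\mu)$ are noises, because the $X_i^*$ are unconditionally i.i.d.\ with law $\mu$. By Lemma \ref{lem:cost}(1),
\begin{equation}\label{eq:Phi}
T_n=\Phi(\G_n,0),\qquad Z_n=\Phi(\G,0),\qquad T_n^*=\Phi(\G_n^*,\G_n).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Lemma \ref{lem:cost}(3) gives $\Phi(\xi,\zeta)\le p2^{p-1}[\xi-\zeta]$. By Lemma \ref{lem:size}, the three variables in \eqref{eq:Phi} have mean at most $C\Lambda(0)$.

For the tail we use the Fuk--Nagaev inequality of Einmahl and Li \cite{EL}. It implies the following for a sum $Y$ of independent centred vectors $Y_i$ in a separable Banach space, $q>2$ and $t>0$:
\[
\P(\|Y\|\ge2\E\|Y\|+t)\le\exp\Big(-\frac{t^2}{3\sum_i\E\|Y_i\|^2}\Big)+C(q)\,t^{-q}\sum_i\E\|Y_i\|^q.
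\]
Apply it with the norm $[\cdot]$, $Y_i=\chi_{X_i}-\E\chi_{X_i}$, $q=s/p$ and $t=n\epsilon/(p2^{p-1})$.
\end{proof}

\subsection{Reduction to a finite maximum}\label{sec:red}

Set
\[
K=\lceil\varepsilon_n^{-1/r}\rceil,\qquad\delta=1/K,\qquad D=K^2\log(2n+1),\qquad\eta=A\sqrt{D/n},
\]
where $A=A(p)\ge2$ is chosen in Lemma \ref{lem:rem}. We assume $n\ge n_0(p)\ge2$, so that $D\le n$. The choice of $K$ gives
\begin{equation}\label{eq:param}
\delta^r\le\varepsilon_n,\qquad \frac D{\sqrt n}\le\frac{D^{3/4}}{n^{1/4}}\le\frac{D^{2/3}}{n^{1/6}}\le C\varepsilon_n.
\end{equation}
For $k\in\mathbb Z$ let $t_k=k\delta$ and $I_k=(t_k,t_{k+1})$. Write $\bar\xi_{\theta,k}$ for the average of $\xi_\theta$ over $I_k$.

Take a $(\delta/2,n^{-2})$-partition for $\mu$. Refine it so that, on each cell, each of the numbers $F_\theta(t_k)$ with $|k|\le K$ varies by at most $1/n$. This multiplies the number of cells by at most $(n+1)^{2K+1}$. Call the result $\mathcal P_0$. Choose one point in each cell, let $\pi\theta$ be the point in the cell of $\theta$, and put $\mathcal N=\pi(B)$. Then $\log|\mathcal N|\le CD$, with $C$ independent of $A$.

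For $\vartheta\in\mathcal N$ we use the right-continuous version of $t\mapsto\xi_\vartheta(t)=\xi(\one_{\{\ip\cdot\vartheta\le t\}})$. For $\G$ it has the law of a Brownian bridge composed with $F_\vartheta$. Call $(\vartheta,k)$ \emph{light} if $-K\le k<K$ and $F_\vartheta(t_{k+2})-F_\vartheta(t_{k-1})\le2\eta$. Define
\begin{align*}
S(\xi)&=\max_{\vartheta\in\mathcal N}\sup_t|\xi_\vartheta(t)|,\\
\omega(\xi)&=\max_{\vartheta\in\mathcal N}\sup\big\{|\xi_\vartheta(t)-\xi_\vartheta(u)|:\ |F_\vartheta(t)-F_\vartheta(u)|\le2\eta\big\},\\
\Omega(\xi)&=\sup\big\{|\bar\xi^\inn_{\theta,k}-\bar\xi^\inn_{\pi\theta,k}|:\ \theta\in B,\ (\pi\theta,k)\text{ light}\big\},
\end{align*}
with $\sup\emptyset=0$. The remainder is
\begin{align*}
\mathcal R(\xi)={}&n^{-1/2}+\delta^r\|\xi^\inn\|+\|\xi^\out\|+\omega(\xi)+\Omega(\xi)\\
&+\big(S(\xi)-\tfrac12\sqrt n\,\eta\big)_++\big(K\|\xi^\inn\|-\tfrac12\sqrt n\,\eta\big)_+.
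\end{align*}

For $\ell\ge1$ let $w_\ell=\iint_{I_0\times I_\ell}\kappa(b-a)\,da\,db$. This sequence is monotone because $\kappa$ is. For $\ell\le2K+8$ we have $w_\ell\le C\delta^{1+r}$: if $p<2$ use $w_\ell\le w_1\le(2\delta)^p$, and if $p\ge2$ use that $\kappa$ is locally bounded. By direct integration and by telescoping,
\begin{equation}\label{eq:w}
\sum_{\ell=1}^{2K}w_\ell\le C\delta,\qquad\sum_{\ell=1}^{2K}|w_{\ell+8}-w_\ell|\le C\delta^{1+r}.
\end{equation}
Finally, for a noise or a difference of noises $\Delta$, put
\begin{align*}
\tilde J_\vartheta(i,j)&=\Big(|\Delta_\vartheta(t_i)|-\sqrt n\,\mu_\vartheta\big((t_i,t_j)\big)\Big)_+,\\
\Psi(\Delta)&=\max_{\vartheta\in\mathcal N}\sum_{-K\le i<j<K}w_{j-i}\,\tilde J_\vartheta(i,j+1).
\end{align*}

The next lemma is a pathwise statement.

\begin{lemma}\label{lem:red}
Let each of $\xi,\zeta$ be a noise or zero. Then
\[
|\Phi(\xi,\zeta)-\Psi(\xi-\zeta)|\le C\big(\mathcal R(\xi)+\mathcal R(\zeta)\big).
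\]
\end{lemma}

\begin{proof}
Put $\Delta=\xi-\zeta$ and $\mathcal R=\mathcal R(\xi)+\mathcal R(\zeta)$, so that $\delta^r\|\Delta\|\le\mathcal R$. Let $H_\theta=\sqrt nF_\theta+\xi_\theta$, $H'_\theta=\sqrt nF_\theta+\zeta_\theta$ and $J_\theta(a,b)=J(H_\theta,H'_\theta;a,b)$.

\emph{Step 1: directions in $\mathcal N$.} We claim that for $\vartheta\in\mathcal N$ and $i<j$,
\begin{equation}\label{eq:step1}
|J_\vartheta(t_i,t_j)-\tilde J_\vartheta(i,j)|\le\mathcal R.
\end{equation}
On $(t_i,t_j)$, the essential supremum and infimum of $F_\vartheta$ differ by $m=\mu_\vartheta((t_i,t_j))$. If $m>2\eta$, both terms in \eqref{eq:step1} lie between $0$ and $(S(\xi)+S(\zeta)-\sqrt n\,m)_+\le\mathcal R$. If $m\le2\eta$, replace $\xi_\vartheta$ and $\zeta_\vartheta$ on the interval by their values at $t_i$. This changes $J_\vartheta(t_i,t_j)$ by at most $\omega(\xi)+\omega(\zeta)$ and turns it into $\tilde J_\vartheta(i,j)$. This proves \eqref{eq:step1}.

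For $(a,b)\in I_i\times I_j$ we have $J_\vartheta(a,b)\ge J_\vartheta(t_i,t_{j+1})$. By \eqref{eq:w}, the weights in $\Psi$ sum to at most $C$. Hence $\Phi(\xi,\zeta)\ge\Psi(\Delta)-C\mathcal R$.

\emph{Step 2: arbitrary directions.} Fix $\theta\in B$, let $\vartheta=\pi\theta$, and put
\[
\tau_k=K\int_{I_k}\big(|\xi^\out_\theta|+|\xi^\out_\vartheta|+|\zeta^\out_\theta|+|\zeta^\out_\vartheta|\big)\,dt.
\]
Then $\delta\sum_k\tau_k\le2\mathcal R$. We claim that for $-K\le i$ and $i+7\le j\le K$,
\begin{equation}\label{eq:step2}
J_\theta(t_i,t_j)\le\tilde J_\vartheta(i+3,j-3)+C\mathcal R+\tau_i+\tau_{i+2}+\tau_{j-3}+\tau_{j-1}.
\end{equation}
By symmetry in $\xi$ and $\zeta$, it suffices to bound $Q=\einf H_\theta-\esup H'_\theta$, taken over $(t_i,t_j)$. Averaging over $I_k$ and $I_l$ gives, for $i\le k<l<j$,
\begin{equation}\label{eq:avg}
Q\le\bar\xi_{\theta,k}-\bar\zeta_{\theta,l}-\sqrt n\big(F_\theta(t_l)-F_\theta(t_{k+1})\big).
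\end{equation}
If $F_\theta(t_{j-1})-F_\theta(t_{i+1})>\eta$, take $k=i$ and $l=j-1$. Then
\[
Q\le K\|\xi^\inn\|+K\|\zeta^\inn\|-\sqrt n\,\eta+\tau_i+\tau_{j-1}\le\mathcal R+\tau_i+\tau_{j-1}.
\]
Otherwise $F_\vartheta(t_{j-1})-F_\vartheta(t_{i+1})\le\eta+2/n\le2\eta$. Take $k=i+2$ and $l=j-3$. Both $(\vartheta,k)$ and $(\vartheta,l)$ are light. Replacing $\theta$ by $\vartheta$ on the right of \eqref{eq:avg} therefore costs at most $\Omega(\xi)+\Omega(\zeta)+\tau_k+\tau_l+2/\sqrt n$. Replacing the two averages by the values at $t_{i+3}$ then costs at most $\omega(\xi)+\omega(\zeta)$. What remains is
\[
\Delta_\vartheta(t_{i+3})-\sqrt n\big(F_\vartheta(t_{j-3})-F_\vartheta(t_{i+3})\big)\le\tilde J_\vartheta(i+3,j-3).
\]
This proves \eqref{eq:step2}.

\emph{Step 3: integration.} By Lemma \ref{lem:cost}(3), the pairs with $|a|\vee|b|>1$ contribute at most $C\|\Delta^\out\|$ to $\mathcal C(H_\theta,H'_\theta)$. The pairs with $b-a\le9\delta$ contribute at most $C\delta^{p-1}\|\Delta\|$. Both amounts are at most $C\mathcal R$.

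Almost every other pair lies in some $I_i\times I_j$ with $-K\le i$ and $i+9\le j<K$. There $J_\theta(a,b)\le J_\theta(t_{i+1},t_j)$, and \eqref{eq:step2} applies with main term $\tilde J_\vartheta(i+4,j-3)$. By \eqref{eq:w}, the terms $\tau_k$ contribute at most $C\delta\sum_k\tau_k\le C\mathcal R$. Renaming $(i+4,j-4)$ as $(i,j)$, we obtain
\[
\mathcal C(H_\theta,H'_\theta)\le\sum_{-K\le i<j<K}w_{j-i+8}\,\tilde J_\vartheta(i,j+1)+C\mathcal R.
\]
By \eqref{eq:step1} and Lemma \ref{lem:cost}(2), $\tilde J_\vartheta(i,j+1)\le K\int_{I_i}|\Delta_\vartheta|+\mathcal R$. For fixed $j-i$ these terms sum to at most $K(\|\Delta\|+2\mathcal R)$. So by \eqref{eq:w}, replacing $w_{j-i+8}$ by $w_{j-i}$ costs at most $C\delta^r(\|\Delta\|+2\mathcal R)\le C\mathcal R$. Taking the supremum over $\theta$ gives $\Phi(\xi,\zeta)\le\Psi(\Delta)+C\mathcal R$.
\end{proof}

\begin{lemma}\label{lem:rem}
If $A=A(p)$ is large enough, every noise satisfies $\E[\mathcal R(\xi)]\le C(\varepsilon_n+\Lambda(1/2))$.
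\end{lemma}

\begin{proof}
Lemma \ref{lem:size} and \eqref{eq:param} handle the first three terms of $\mathcal R$.

\emph{Step 1: the positive parts.} Recall that $\sqrt n\,\eta=A\sqrt D=AK\sqrt{\log(2n+1)}$. The Dvoretzky--Kiefer--Wolfowitz inequality, or the tail bound for the supremum of a Brownian bridge, gives $\P(S(\xi)>u)\le2|\mathcal N|e^{-u^2}$. Since $\|\chi_x\|\le2$ on $B$, Lemma \ref{lem:size} and the bounded differences inequality, or Gaussian concentration, give $\P(\|\xi^\inn\|>u)\le Ce^{-cu^2}$. For large $A$, both positive parts thus have mean at most $CK/n\le C/\sqrt n$. We fix such an $A$.

\emph{Step 2: the term $\omega$.} Fix $\vartheta\in\mathcal N$ and an integer $0\le l\le1/(2\eta)$. Consider the slabs $\{u<\ip x\vartheta\le t\}$ with $F_\vartheta(u),F_\vartheta(t)\in[2l\eta,(2l+4)\eta]$. They form a class of VC dimension at most $2$, and their union has mass at most $4\eta$. The entropy bound \cite[Theorem 2.14.1]{VW}, or Dudley's bound for $\G$, shows that the expected supremum of $|\xi|$ over this class is at most $C\sqrt\eta$. Every increment in $\omega$ belongs to one of these at most $e^{CD}$ classes. By \eqref{eq:max} and \eqref{eq:param},
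\[
\E[\omega(\xi)]\le C\big(\sqrt{\eta D}+D/\sqrt n\big)\le C\varepsilon_n.
\]

\emph{Step 3: the term $\Omega$ on the slab.} By continuity in $\theta$, we may restrict to a countable set that is dense in each cell of $\mathcal P_0$. Let $\phi_k(y)=K\int_{I_k}\one_{\{y\le t\}}\,dt$, which is $K$-Lipschitz with values in $[0,1]$. Then $\bar\xi^\inn_{\theta,k}-\bar\xi^\inn_{\pi\theta,k}=\xi(h_{\theta,k})$, where
\[
h_{\theta,k}(x)=\big(\phi_k(\ip x\theta)-\phi_k(\ip x{\pi\theta})\big)\one_B(x).
\]
Fix $\vartheta$, $k$ and a Borel set $V$. For $\pi\theta=\vartheta$, the value $h_{\theta,k}(x)$ is a $K$-Lipschitz function of $\ip x{\theta-\vartheta}\one_B(x)$ that vanishes at zero. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, or Sudakov--Fernique for $\G$, give
\begin{equation}\label{eq:contr}
\E\sup_{\theta:\,\pi\theta=\vartheta}|\xi(h_{\theta,k}\one_V)|\le CK\sqrt{\mu(V)}.
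\end{equation}
From now on let $V=\{t_{k-1}<\ip x{\pi\theta}\le t_{k+2}\}$. It depends only on $(\pi\theta,k)$, and has mass at most $2\eta$ if this pair is light. By \eqref{eq:max} and \eqref{eq:contr}, the functions $h_{\theta,k}\one_V$ contribute at most
\[
C\big(K\sqrt\eta+\sqrt{\eta D}+D/\sqrt n\big)\le C\varepsilon_n
\]
to $\E[\Omega(\xi)]$. It remains to treat $h_{\theta,k}\one_{V^c}$. This function is bounded by $1$ and vanishes outside
\[
U_\theta=\{x\in B:\ |\ip x{\theta-\pi\theta}|>\delta\},\qquad\text{where }\mu(U_\theta)\le n^{-2}.
\]

\emph{Step 4: off the slab, empirical noise.} Let $N_*=\sup_\theta m\mu_m(U_\theta)$, and add an independent second sample of size $m$. If $N_*\ge u$, choose a witness $\theta$ and put $v=\theta-\pi\theta\in2B$. With conditional probability at least $1-m/n^2\ge\frac12$, every point of the second sample in $B$ satisfies $|\ip xv|\le\delta/2$.

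Take a $(\delta/8,1/(4n))$-partition for the uniform measure on all $2m$ points. It gives a list of at most $e^{CD}$ vectors, depending only on the unordered points, with the following property. For each $v\in2B$, some $v'$ in the list has $|\ip x{v-v'}|\le\delta/4$ at all of the points that lie in $B$. On the event above, one of the sets $\{x\in B:|\ip x{v'}|>3\delta/4\}$ therefore contains at least $u$ points of the first sample and none of the second.

Now swap the $i$th points of the two samples by independent fair coins. For a fixed set, the last event has probability at most $2^{-u}$. Hence $\P(N_*\ge u)\le2e^{CD}2^{-u}$, and $\E[N_*]\le CD$. It follows that
\[
\E\sup_{\theta,k}|\xi(h_{\theta,k}\one_{V^c})|\le\sqrt n\big(\E[N_*]/m+n^{-2}\big)\le CD/\sqrt n\le C\varepsilon_n.
\]

\emph{Step 5: off the slab, Gaussian noise.} As $\G$ is not a measure, we replace the counting argument by a decomposition of $U_\theta$. For $j\ge0$ let $\delta_j=2^{-j-1}\delta$ and $\rho_j=64^{-j}n^{-2}$. For $j\ge1$ let $\mathcal P_j$ be the common refinement of $\mathcal P_{j-1}$ and a $(\delta_j,\rho_j)$-partition for $\mu$. Then $\log|\mathcal P_j|\le C8^jD$. Choose one point in each cell of $\mathcal P_j$, and let $\pi_j\theta$ be the point in the cell of $\theta$, with $\pi_0=\pi$. Since $\pi_j\theta$ and $\pi_{j+1}\theta$ share a cell of $\mathcal P_j$, the set
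\[
B_j=\{x\in B:\ |\ip x{\pi_{j+1}\theta-\pi_j\theta}|>\delta_j\}
\]
has mass at most $\rho_j$. By the Borel--Cantelli lemma, $\ip x{\pi_j\theta}\to\ip x\theta$ for $\mu$-almost every $x\in B$. As $\sum_j\delta_j=\delta$, we get $U_\theta\subseteq\bigcup_jB_j$ up to a null set.

Put $V_j=B_j\setminus(V\cup B_0\cup\dots\cup B_{j-1})$. Then $h_{\theta,k}\one_{V^c}=\sum_jh_{\theta,k}\one_{V_j}$ in $L^2(\mu)$. The set $V_j$ depends only on $k$ and the $\mathcal P_{j+1}$-cell of $\theta$. The Gaussian form of \eqref{eq:max}, together with \eqref{eq:contr}, gives
\[
\E\sup_{\theta,k}|\G(h_{\theta,k}\one_{V^c})|\le C\sum_{j\ge0}\sqrt{\rho_j}\big(K+\sqrt{8^jD}\big)\le C\frac{\sqrt D}n\le C\varepsilon_n.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove, for every $\mu$, that
\begin{equation}\label{eq:unit}
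\W_1\big(\Law(T_n),\Law(Z_n)\big)\le C\big(\varepsilon_n+\Lambda(1/2)\big).
\end{equation}
Indeed, replacing $X$ by $X/(2R)$ multiplies $T_n$ and $Z_n$ by $(2R)^{-p}$, and turns $\Lambda(1/2)$ into $(2R)^{-p}\Lambda(R)$. Thus \eqref{eq:unit} gives the bound $C(R^p\varepsilon_n+\Lambda(R))$ for every $R>0$.

For $n<n_0(p)$, \eqref{eq:unit} follows from Proposition \ref{prop:order} and $\Lambda(0)\le1+\Lambda(1/2)$. For $n\ge n_0(p)$, \eqref{eq:Phi} and Lemmas \ref{lem:red} and \ref{lem:rem} give
\[
\E|T_n-\Psi(\G_n)|+\E|Z_n-\Psi(\G)|\le C\big(\varepsilon_n+\Lambda(1/2)\big).
\]
For fixed $\vartheta$, the sum in $\Psi(\Delta)$ has the form $\sum_i\psi_i(\Delta_\vartheta(t_i))$ with at most $2K$ terms. Each $\psi_i$ is convex and piecewise affine with at most $4K+1$ pieces, and is $C\delta$-Lipschitz by \eqref{eq:w}. Choosing $\vartheta$ and one piece for each $i$, we obtain
\begin{equation}\label{eq:affine}
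\Psi(\Delta)=\max_{v\le N}\big(\Delta(g_v)-c_v\big),\qquad|g_v|\le C,\qquad N\le|\mathcal N|(4K+1)^{2K}\le e^{CD},
\end{equation}
with deterministic functions $g_v$ and numbers $c_v$. The vectors $(\G_n(g_v))_v$ and $(\G(g_v))_v$ have the same covariance. Lemma \ref{lem:clt} with $\beta=D^{1/3}n^{1/6}$ yields
\[
\W_1\big(\Law\Psi(\G_n),\Law\Psi(\G)\big)\le CD^{2/3}n^{-1/6}\le C\varepsilon_n.
\]
This proves \eqref{eq:unit}. The statement on expectations follows because $\W_1$ bounds the difference of the means.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Fix a realization of $\G$ and let $\varphi_n(\theta)=\mathcal C(\sqrt nF_\theta+\G_\theta,\sqrt nF_\theta)$. The corresponding $J(a,b)$ is the maximum of $0$,
\[
\einf_{t\in(a,b)}\big(\G_\theta(t)-\sqrt n(F_\theta(b-)-F_\theta(t))\big)\quad\text{and}\quad\einf_{t\in(a,b)}\big(-\G_\theta(t)-\sqrt n(F_\theta(t)-F_\theta(a))\big).
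\]
It is non-increasing in $n$. If $\mu_\theta((a,b))>0$, both infima tend to $-\infty$, as one sees by taking $t$ near $a$ and near $b$, respectively. Otherwise $(a,b)$ lies in a component $I$ of $\R\setminus\operatorname{supp}\mu_\theta$. Then $J(a,b)=|\G_\theta(I)|$ if $I$ is a gap, and $J(a,b)=0$ if $I$ is unbounded. The integral of $\kappa(b-a)$ over $a<b$ in $I$ is $|I|^p$. Since $\varphi_1(\theta)\le C[\G]<\infty$, dominated convergence gives
\[
\varphi_n(\theta)\downarrow\sum_{I\text{ gap of }\mu_\theta}|I|^p|\G_\theta(I)|.
\]
By Lemma \ref{lem:cost}(4), the sets $\{\theta\in B:\varphi_n(\theta)\ge\lim_kZ_k\}$ are non-empty, compact and decreasing. They have a common point, so $Z_n\downarrow Z_\infty$. The convergence also holds in $L^1$, since $\E[Z_1]<\infty$. Theorem \ref{thm:main} and $\mathcal E_n(\mu)\to0$ now give $\W_1(\Law(T_n),\Law(Z_\infty))\to0$.

If there are no gaps, then $Z_\infty=0$. If some $\mu_\theta$ has a gap $I$, then $F_\theta$ takes a value $m\in(0,1)$ on $I$, and $\E[Z_\infty]\ge|I|^p\sqrt{2m(1-m)/\pi}>0$.
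\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
By the same scaling as above, it suffices to bound the left side of \eqref{eq:boot} by $C(\varepsilon_n+\Lambda(1/2))$. Since $\E[T_n]+\E[T_n^*]\le C\Lambda(0)$, we may assume $n\ge n_0(p)$. With independent random signs $\sigma_i$,
\[
\Delta:=\G_n^*-\G_n=\frac1{\sqrt n}\sum_{i\le n/2}\sigma_i(\delta_{X_{2i}}-\delta_{X_{2i-1}}).
\]
Lemmas \ref{lem:red} and \ref{lem:rem} give $\E|T_n^*-\Psi(\Delta)|\le C(\varepsilon_n+\Lambda(1/2))$. Given the sample, the vector $(\Delta(g_v))_v$ from \eqref{eq:affine} has covariance entries
\[
\frac1n\sum_{i\le n/2}\big(g_v(X_{2i})-g_v(X_{2i-1})\big)\big(g_{v'}(X_{2i})-g_{v'}(X_{2i-1})\big).
\]
Their means are the covariance entries of $(\G(g_v))_v$. By Hoeffding's inequality and a union bound, the largest deviation $\Gamma$ satisfies $\E[\Gamma]\le C\sqrt{D/n}$. Apply Lemma \ref{lem:clt} conditionally, again with $\beta=D^{1/3}n^{1/6}$. As $D\le n$,
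\[
\E\big[\W_1\big(\Law^*\Psi(\Delta),\Law\Psi(\G)\big)\big]\le C\big(D^{2/3}n^{-1/6}+D^{5/6}n^{-1/3}\big)\le C\varepsilon_n.
\]
The proof of Theorem \ref{thm:main} compares $\Psi(\G)$ with $T_n$, and \eqref{eq:boot} follows.

For the tail bounds let $\nu=\Law(T_n)$ and $v=\sqrt{C\mathcal E_n(\mu)/u}$, with $C$ from \eqref{eq:boot}. By Markov's inequality, $\W_1(\Law^*(T_n^*),\nu)\le uv$ with probability at least $1-v$. On this event an optimal coupling moves mass at most $v$ by more than $u$. Hence
\[
\nu\big((q_\alpha^*+u,\infty)\big)\le\alpha+v,\qquad\nu\big([q_\alpha^*-u,\infty)\big)\ge\alpha-v.
\]
So on this event $q_\alpha^*+u\ge z_+$ and $q_\alpha^*-u\le z_-$, where
\[
z_+=\inf\{z:\nu((z,\infty))\le\alpha+v\},\qquad z_-=\sup\{z:\nu([z,\infty))\ge\alpha-v\}
\]
are deterministic. We conclude that
\begin{align*}
\P(T_n>q_\alpha^*+u)&\le\P(T_n>z_+)+v\le\alpha+2v,\\
\P(T_n\ge q_\alpha^*-u)&\ge\P(T_n\ge z_-)-v\ge\alpha-2v.\qedhere
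\end{align*}
\end{proof}

\section{Conclusion}
For $p>1$, the law of the empirical max-sliced cost at scale $n^{-1/2}$ is described by one Gaussian functional, uniformly over Hilbert spaces and moment classes. Three questions are left open. First, we do not claim that the exponent in $\varepsilon_n$ is optimal. Second, our reduction does not cover $p=1$, where transport over short distances is not negligible. Third, when $\E[Z_n]$ is smaller than $\mathcal E_n(\mu)$, Theorem \ref{thm:main} gives only an upper bound, and a multiplicative approximation would be of interest.

\end{document}
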